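# Choosing a Maximum Expectation Variable in a Gaussian Tree by Local Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a set of measurements in advance, within a budget, so as to maximize the expected value of the alternative selected afterwards. For tree-shaped *Gaussian Bayesian networks* we give a deterministic $(1-\epsilon)$-approximation in time $f(\epsilon)\cdot\mathrm{poly}(\text{input size})$, provided that the prior means are nonnegative and one alternative has a known value. Branching, correlations, costs and measurement noise are unrestricted. No fully polynomial scheme exists unless P = NP. The scheme extends to bounded treewidth, with an inverse-polynomial additive loss (relative to the largest prior standard deviation), when the tests have polynomially bounded signal-to-noise ratios.

The main tool is a variational description of the expected maximum of a Gaussian Markov field on a tree. It is sharp in the leading constant, and can be optimized by *local compilation*.

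## 1 Introduction

A system that must choose one of several alternatives can often pay for measurements first. It then picks the alternative with the largest posterior mean. In *observation subset selection* (OSS), all measurements are chosen before any outcome is seen. With jointly Gaussian alternatives, this is the one-batch version of ranking and selection with correlated beliefs, whose objective is also known as the batch knowledge gradient.

Radovilsky and Shimony [16] approximate OSS on tree-shaped *Bayesian networks* (BNs) in two settings. One is choosing a maximum expectation variable in a binary BN whose tests have almost no false positives. The other is minimizing the worst variance in a Gaussian BN. In the first, only the all-negative outcome needs attention. In the second, the reward does not depend on the outcome. Neither simplification is available for choosing a maximum expectation variable in a Gaussian BN. Here the objective is the expected maximum of a correlated Gaussian process, and each measurement can change its entire covariance matrix.

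In this paper we obtain an efficient polynomial time approximation scheme for this problem. We show that the expected maximum of a Gaussian Markov field on a tree has a nearly tight certificate that can be assembled from small local records (Section 3). The posterior means of a Gaussian tree can be read from such a field (Section 4). This gives a $(1-\epsilon)$-approximation on trees with nonnegative prior means and one alternative of known value (Section 4.1). It also gives a scheme with a small additive loss for bounded treewidth and polynomially bounded signal-to-noise ratios (Section 4.2).

## 2 Background

*Local compilation* [20] optimizes a tree of components by tabulating the cost of each attainable performance of each subtree. In the extension of [16], a performance may also be conditioned on information arriving from outside the subtree. We use this two-way form. The difficulty is to describe performance precisely enough while keeping the tables polynomial.

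We treat centered Gaussian variables as vectors, with covariance as inner product and standard deviation as norm $\|\cdot\|$. Three published facts are needed.

- **Concentration** [2]. If $F$ is a $c$-Lipschitz function of a standard Gaussian vector with law $\mathbb P$, then $\mathbb E e^{t(F-\mathbb EF)}\le e^{t^2c^2/2}$ for all real $t$. Consequently $\mathbb E_{\mathbb Q}F\le \mathbb EF+c\sqrt{2\,\mathrm{KL}(\mathbb Q\|\mathbb P)}$ for every law $\mathbb Q$.
- **Comparison** [4]. If two Gaussian vectors in $\mathbb R^n$ have the same mean, and their covariances differ entrywise by at most $\Delta$, their expected maxima differ by at most $2\sqrt{\Delta\ln n}$.
- **Majorizing measures** [19]. Every finite centered Gaussian family $(G_i)$ has successively refining partitions $\mathcal A_k$, with $|\mathcal A_k|\le 2^{2^k}$, such that $\sum_k2^{k/2}\operatorname{diam}\mathcal A_k(i)\le C_0\,\mathbb E\max_jG_j$ for all $i$. Here $\mathcal A_k(i)$ is the cell containing $i$, and $C_0$ is universal.

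Earlier guarantees for OSS concern submodular rewards [9], additive rewards on chains [10], or average variance in Gaussian models of bounded treewidth [14]. Batch value of information for selection is not submodular in general [18]. For independent variables, choosing a given number of them to maximize the expected maximum has an efficient approximation scheme [17]. With correlated Gaussian beliefs, the best single measurement can be computed [7], and batches have been built greedily [11]. We know of no earlier approximation scheme for the correlated batch problem, even on chains.

Meka [15] approximates the expected maximum of one *given* Gaussian process, whereas we must optimize over exponentially many. The majorizing measure theorem alone loses a constant factor. Our Lemma 4 is the sparsification argument of De, Nadimpalli, O'Donnell and Servedio [5]. The functional in Definition 3.3 is modeled on the ground state of the generalized random energy model [3, 6]. The use of flows and of a change of measure along one branch goes back to [12, 13].

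## 3 Local Compilation of Expected Maxima

Throughout, $O(\cdot)$ may depend on the dimension $d$ below, except in exponents of running times and table sizes. We take $1/\epsilon$ to be an integer that is sufficiently large in terms of $d$. Irrational quantities are evaluated to polynomially many bits; all estimates leave room for this.

**Definition 3.1** (Labelled field). *A labelled field consists of:*

- *a tree $T$ with $n$ vertices and maximum degree at most three;*
- *a nonempty set $H$ of vertices, with means $\mu_i\in[0,1/\epsilon]$;*
- *for each vertex, a list of labels, each with a cost and a vector $w\in\mathbb R^d$, $|w|\le1$;*
- *for each edge, a list of allowed label pairs, each with a $d\times d$ matrix $R$ of operator norm at most $1-1/M$.*

A valid labelling $\lambda$ defines a Gaussian Markov field on $T$, with $\zeta_v\sim N(0,I_d)$ and $\operatorname{Cov}(\zeta_u,\zeta_v)=R_{uv}$ on edges. For other pairs, $R_{uv}$ is the product along the path. Put

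$$G_i=\langle w_i,\zeta_i\rangle,\qquad \operatorname{val}(C)=\mathbb E\max_{i\in C}(\mu_i+G_i).$$

We seek a labelling within a budget that maximizes $\operatorname{val}_\lambda(H)$. Until Section 3.3, the labelling is fixed.

### 3.1 Hierarchies

**Definition 3.2** (Hierarchy). *A piece is a connected vertex set $P$ whose set $\partial P$ of outside neighbors has at most two elements. A pivot is a vertex $c\in P$, which must lie on the path joining the boundary vertices if there are two. The components of $P\setminus\{c\}$ are again pieces, called its children. A hierarchy is obtained by choosing pivots recursively, starting from $T$.*

There are $O(n^2)$ possible pieces. In a hierarchy, every vertex is a pivot exactly once.

**Lemma 1** (Balance). *For any probability weights on the vertices, there is a hierarchy in which every piece at depth $t$ has weight at most $2^{-\lfloor t/2\rfloor}$.*

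*Proof.* Let $z$ be a weighted centroid of $P$. If $|\partial P|\le1$, pivot at $z$. Otherwise pivot at the vertex of the boundary path nearest to $z$. A child not containing $z$ has at most half the weight of $P$. A child containing $z$ has one boundary vertex, so its weight is halved at the next step. ∎

Let $U_P$ be the span of the coordinates of $\zeta_v$ for $v\in\partial P$. Let $U_P^+$ also include the coordinates of $\zeta_c$, and let $\xi_P$ be an orthonormal basis of $U_P^+\ominus U_P$.

By the Markov property, $\xi_P$ is orthogonal to every $\zeta_v$ with $v\notin P$. Hence the $\xi_P$ are independent standard Gaussian vectors. By induction, $U_P^+$ lies in the span of the $\xi_Q$ with $Q\supseteq P$. Thus

$$G_i=\sum_{P\ni i}\langle\alpha_{iP},\xi_P\rangle,\qquad \sum_{Q\supseteq P}\langle\alpha_{iQ},\xi_Q\rangle\in U_P^+\quad(i\in P).\tag{1}$$

For the second statement, the partial sum is $G_i$ if $i$ is the pivot of $P$. Otherwise it is the projection of $G_i$ onto the boundary space of the child containing $i$.

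### 3.2 Certificates for the expected maximum

Set $\Lambda_j=\epsilon^{-4}(1+\epsilon)^j$ for $j\ge0$. Note that $\Lambda_j\ge\epsilon^{-4}+j\epsilon^{-3}$.

**Definition 3.3** (Banding and score). *A banding assigns integers $b(P)\ge0$ to pieces, nondecreasing from parent to child. Let $G_i^{(j)}$ be the part of $G_i$ in (1) coming from band $j$, and let $s_{ij}$ be its variance. Define*

$$\Gamma_i=\max\Big\{\sum_{j\ge1}x_j\sqrt{s_{ij}}\ :\ x_1^2+\dots+x_j^2\le2\Lambda_j\text{ for all }j\ge1\Big\}.\tag{2}$$

*A flow on $C\subseteq H$ is a nonnegative measure $\nu$ on $C$, of total mass at most one, with $\nu(P)\le e^{-\Lambda_{b(P)-1}}$ whenever $b(P)\ge1$. Its score is*

$$\operatorname{score}(\nu)=\sum_i\nu_i\big(\mu_i+(1-2\epsilon)\Gamma_i\big).$$

Informally, a flow spreads over about $e^{\Lambda_j}$ independent pieces by band $j$. This is enough to find a deviation of squared length $2\Lambda_j$ in one of them.

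**Lemma 2** (Soundness of scores). *Every flow on a nonempty set $C$ satisfies $\operatorname{val}(C)\ge\operatorname{score}(\nu)-\epsilon$.*

*Proof.* For each $i$, take a maximizer $x$ in (2). Define a shift $z_i$ of the vector $\xi=(\xi_P)$ whose block at $P$ is $(1-2\epsilon)x_j\alpha_{iP}/\sqrt{s_{ij}}$ if $i\in P$, $b(P)=j\ge1$ and $s_{ij}>0$. All other blocks are zero. This shift raises the mean of $G_i$ by $(1-2\epsilon)\Gamma_i$.

Let $\mathbb E_i$ denote expectation under the shift, and let $\mathcal L_i$ be its likelihood ratio. Let $\mathbb Q$ apply shift $z_i$ with probability $\nu_i$, and no shift with the remaining probability $\nu_*$. Its density is $Z=\nu_*+\sum_i\nu_i\mathcal L_i$. Since the means are nonnegative,

$$\mathbb E_{\mathbb Q}\max_{i\in C}(\mu_i+G_i)\ge\operatorname{score}(\nu).$$

The maximum is 1-Lipschitz in $\xi$. By concentration, it suffices to show that $\mathbb E_{\mathbb Q}\ln Z\le\epsilon^2/2$. The unshifted component contributes at most zero, by Jensen's inequality.

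Fix $i$. Group the indices $i'$ by the band $j$ of the smallest piece containing both $i$ and $i'$. Let $Y_j$ be the part of $Z$ belonging to group $j$, with $\nu_*$ included in $Y_0$.

The shift $z_i$ and all $Y_j$ with $j\ge1$ involve only pieces inside the largest positive-band piece containing $i$ (they vanish if there is none). The variable $Y_0$ involves none of these pieces. So $Y_0$ is independent of the other $Y_j$, and $\mathbb E_iY_0\le1$. Jensen's inequality and $\ln(1+y)\le y^\epsilon/\epsilon$ give

$$\mathbb E_i\ln Z\le\mathbb E_i\ln\Big(1+\sum_{j\ge1}Y_j\Big)\le\frac1\epsilon\sum_{j\ge1}\mathbb E_iY_j^\epsilon.\tag{3}$$

Fix $j\ge1$. Let $\mathcal L$ be the likelihood ratio of $z_i$ restricted to bands at most $j$, and let $q$ be half the squared length of this restricted shift. Then

$$q\le(1-2\epsilon)^2\Lambda_j\le(1-\epsilon)^2\Lambda_{j-1},\qquad \mathbb E_i\mathcal L^t=e^{qt(1+t)}.$$

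For $i'$ in group $j$, the ratio $\mathcal L_{i'}/\mathcal L$ does not involve the later bands on the branch of $i$. Therefore $\mathbb E_i[\mathcal L_{i'}/\mathcal L]=\mathbb E\mathcal L_{i'}=1$. The group lies in a single piece of band $j$, so $\mathbb E_i[Y_j/\mathcal L]\le e^{-\Lambda_{j-1}}$. By Hölder's inequality,

$$\mathbb E_iY_j^\epsilon\le\big(\mathbb E_i[Y_j/\mathcal L]\big)^\epsilon\big(\mathbb E_i\mathcal L^{\epsilon/(1-\epsilon)}\big)^{1-\epsilon}\le e^{-\epsilon\Lambda_{j-1}+q\epsilon/(1-\epsilon)}\le e^{-\epsilon^2\Lambda_{j-1}}.$$

Thus (3) is at most $2\epsilon^{-1}e^{-1/\epsilon^2}\le\epsilon^2/2$. ∎

For the converse, let $I$ be the maximizing index in $C$, with ties broken in a fixed order, and let $\pi$ be its law. The *natural banding* is $b(P)=\min\{j:\pi(P)\ge e^{-\Lambda_j}\}$. Pieces and indices of zero mass are ignored. Under this banding, $\pi$ is a flow.

**Lemma 3** (Tightness of scores). *Suppose that $\{G_i:i\in C\}$ has diameter at most $\eta\le\epsilon^3$ and that $\mathbb E\max_{i\in C}G_i\le1$. Suppose also that, for every $j\ge0$, at most $e^{(1+\epsilon)\Lambda_j}$ pieces have natural band at most $j$. Then $\operatorname{score}(\pi)\ge\operatorname{val}(C)-11\epsilon$.*

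*Proof.* First consider band zero. Fix $r$ in the support of $\pi$. Each $G_i^{(0)}-G_r^{(0)}$ is a projection of $G_i-G_r$, so its norm is at most $\eta$. By (1), these differences lie in at most $e^{(1+\epsilon)\Lambda_0}$ subspaces of dimension at most $3d+1$. Concentration gives

$$\mathbb EG_I^{(0)}\le\eta\Big(\sqrt{3d+1}+\sqrt{2(1+\epsilon)\Lambda_0}\Big)\le2\epsilon.\tag{4}$$

Next, $\sum_{j\ge1}s_{ij}\le\eta^2$. Indeed, the largest positive-band piece containing $i$ has mass below one. Some $i'\in C$ lies outside it, and $G_{i'}$ is orthogonal to every $\xi_Q$ inside it.

For $j\ge1$ and a piece $P$ with $b(P)\le j$, project $U_P^+$ separately onto each of the bands $1,\dots,j$. The projections span a space of dimension at most $3dj$. Let $\chi_{jP}$ be the Euclidean length of the random vector formed by an orthonormal basis of this space. Then $\mathbb E\chi_{jP}\le\sqrt{3dj}\le\epsilon\sqrt{2\Lambda_j}$.

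Put $t_j=(1+2\epsilon)\sqrt{2\Lambda_j}$. For $x\ge0$, concentration gives

$$\Pr(\chi_{jP}>t_j+x)\le e^{-(1+2\epsilon)\Lambda_j-x^2/2}.$$

Hence $\Xi=\sum_{j,P}\chi_{jP}\mathbf 1[\chi_{jP}>t_j]$ satisfies $\mathbb E\Xi\le\sum_j(t_j+2)e^{-\epsilon\Lambda_j}\le1$.

Fix $i$ and put $y_j=G_i^{(j)}/\sqrt{s_{ij}}$, or zero if $s_{ij}=0$. By (1), $|(y_1,\dots,y_j)|\le\chi_{jP}$, where $P$ is the smallest piece containing $i$ with band at most $j$. Let $J$ be the last $j$ with $|(y_1,\dots,y_j)|>t_j$, or zero if there is none.

By Cauchy–Schwarz, bands $1,\dots,J$ contribute at most $\eta\Xi$ to $G_i$. After these coordinates are set to zero, $y/(1+2\epsilon)$ is feasible in (2). Therefore, simultaneously for all $i$,

$$\sum_{j\ge1}G_i^{(j)}\le(1+2\epsilon)\Gamma_i+\eta\Xi.$$

Taking $i=I$ and using (4), we obtain

$$\operatorname{val}(C)\le\operatorname{score}(\pi)+4\epsilon\sum_i\pi_i\Gamma_i+3\epsilon.$$

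Finally, Lemma 2 gives $(1-2\epsilon)\sum_i\pi_i\Gamma_i\le\mathbb EG_I+\epsilon\le1+\epsilon$. So the last sum is at most 2. ∎

It remains to reduce $H$ to sets of small diameter. Put $k_0=\lceil4\log_2(1/\epsilon)\rceil$ and $k_1=k_0+\lceil C_0/\epsilon\rceil$. For each integer $k\in[k_0,k_1]$, create $2^{2^k}$ *slots* of radius $\epsilon2^{-k/2}$. Write $\eta_a\le\epsilon^3$ for the radius of slot $a$. The number of slots is $N=2^{2^{O(1/\epsilon)}}$.

**Lemma 4** (Clustering, after [5]).

*(a) If $\mathbb E\max_HG_i\le1$, then $H$ has a partition into sets $C_a$, indexed by distinct slots, with $\operatorname{diam}C_a\le\eta_a$.*

*(b) Let $C_a\subseteq H$ be any sets indexed by distinct slots. Suppose $r_a\in C_a$ and $\|G_i-G_{r_a}\|\le2\eta_a$ for all $i\in C_a$. Then*

$$\Big|\operatorname{val}\Big(\bigcup_aC_a\Big)-\mathbb E\max_a\big(\operatorname{val}(C_a)+G_{r_a}\big)\Big|=O(\epsilon).$$

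*Proof.* (a) By the majorizing measure theorem, each $i$ has a first $k\in[k_0,k_1]$ with $\operatorname{diam}\mathcal A_k(i)\le\epsilon2^{-k/2}$. The cells so chosen form a partition.

(b) The variable $F_a=\max_{C_a}(\mu_i+G_i)-G_{r_a}-\operatorname{val}(C_a)$ is centered and $2\eta_a$-Lipschitz. For $x\ge2$,

$$\Pr\big(\max_a|F_a|>2\epsilon x\big)\le\sum_k2\cdot2^{2^k}e^{-2^kx^2/2}\le4e^{-x^2/4}.$$

Integration gives $\mathbb E\max_a|F_a|=O(\epsilon)$. ∎

### 3.3 Compiling the certificates

The algorithm searches jointly over labellings, hierarchies, representatives, bandings and flows. By adding dummy vertices, assume that $n$ is sufficiently large in terms of $\epsilon$ and $d$. Set

$$\ell=\lceil\ln n\rceil,\qquad D=4\ell,\qquad\gamma=\ell^{-10},\qquad\Delta=\epsilon^2/N.$$

Let $L$ be the least $j$ with $\Lambda_j\ge2\ell$. The tables will be small because $L=O(\epsilon^{-1}\log\log n)$. We use three grids:

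- *fine:* multiples of $(nM)^{-c_1}$ in $[-2,2]$, for a large constant $c_1$;
- *coarse:* multiples of $\gamma$ in $[-2,2]$;
- *geometric:* zero and the powers of $1+\gamma$ in $[n^{-4},n]$.

The last two have only $\ell^{O(1)}$ points.

In an outer loop, guess a nonempty set of active slots and a positive semidefinite matrix $\widehat\Sigma$ indexed by them. The matrix ranges over a finite entrywise $\Delta$-net of the covariance matrices with entries in $[-1,1]$. It stands for the covariance of the variables $G_{r_a}$.

**Coordinates.** For a basis of $U_P$, multiply the boundary vector by the inverse square root of its covariance. Define $\xi_P$ in the same way from the regression residual of $\zeta_c$. Together they form a basis of $U_P^+$. Let $O_P$, $O_Q$ and $O_c$ be the matrices of the inclusions into $U_P^+$ of $U_P$, of $U_Q$ for a child $Q$, and of the span of $\zeta_c$.

These matrices have orthonormal columns. They are determined by the $R_{vc}$ for $v\in\partial P$. Each $R_{vc}$ is either an edge matrix or the matrix between the two boundary vertices of a child.

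**Definition 3.4** (Record). *A record specifies a piece $P$, a depth at most $D$, and the labels of $\partial P$. If $\partial P=\{u,v\}$, it specifies $R_{uv}$ on the fine grid. For each active slot $a$, it also contains:*

1. *a flag for $r_a\in P$, and a coarse vector $g_a(P)$ representing the projection of $G_{r_a}$ onto $U_P$;*
2. *a band $b_a(P)\le L$, and coarse matrices $K_{aj}(P)$ for $1\le j\le L$, representing the quadratic forms on $U_P$ that give the variance due to ancestors of band $j$;*
3. *a mass bound $m_a(P)$ and a score bound $u_a(P)$, on the geometric grid.*

A *composition* derives a record for $P$ from records for its children. It chooses a pivot $c$ and its label. For each slot, it chooses a geometric-grid mass $\nu_a(c)$ and decides whether $r_a=c$. Only vertices of $H$ may receive mass or be representatives. The matrices $O$ are computed from the stored matrices $R$. With $x=O_cw_c$, the following conditions must hold.

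**(i) Structure.** Depths and shared labels agree. Edges from $c$ to $\partial P$ have allowed label pairs. If $\partial P=\{u,v\}$, the stored $R_{uv}$ is the rounded product $R_{uc}R_{cv}$.

**(ii) Representatives.** The flags place $r_a$ in exactly one location: at $c$, in a child $Q$, or outside $P$. Correspondingly, set $g_a^+$ to $x$, $O_Qg_a(Q)$, or $O_Pg_a(P)$. Each remaining vector $g_a(\cdot)$ of $P$ and its children is the rounding of $O_{(\cdot)}^\top g_a^+$.

If $r_a=c$, require $|\langle x,g_{a'}^+\rangle-\widehat\Sigma_{aa'}|\le2\Delta$ for all $a'$. If $\nu_a(c)>0$, require

$$|w_c|^2-2\langle x,g_a^+\rangle+\widehat\Sigma_{aa}\le2\eta_a^2.$$

**(iii) Bands.** Put $K_{aj}^+=K_{aj}(P)\oplus\mathbf 1[b_a(P)=j]I_d$. For each child, $b_a(Q)\ge b_a(P)$, and $K_{aj}(Q)$ is the rounding of $O_Q^\top K_{aj}^+O_Q$. Compute $\widetilde\Gamma_a$ from (2) with variances $\max(0,x^\top K_{aj}^+x)$ for $j\le L$, by searching a grid of mesh $\gamma$.

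**(iv) Flows.** Require $m_a(P)\le1$, and $m_a(P)\le e^{-\Lambda_{b_a(P)-1}}$ if $b_a(P)\ge1$. Also require

$$m_a(P)\ge\nu_a(c)+\sum_Qm_a(Q),$$
$$u_a(P)\le\nu_a(c)\big(\mu_c+(1-2\epsilon)\widetilde\Gamma_a\big)+\sum_Qu_a(Q).$$

The cost of a derivation is the sum of the costs of its pivot labels.

---

**Algorithm 1:** compilation of a labelled field

1. For each outer guess, process pieces in order of size. Keep a cheapest derivation of every record.
2. Consider the records for $T$ with depth zero, all flags set, and cost within budget. For each, compute $\widehat V=\mathbb E\max_a(u_a(T)+Z_a)$, where $Z\sim N(0,\widehat\Sigma)$, to accuracy $\epsilon$ by quadrature.
3. Return the largest $\widehat V$ and its labelling, if any.

---

**Theorem 1** (Approximation quality of compilation). *Algorithm 1 runs in time $f(\epsilon,d)\,(M\cdot\text{input size})^{O(d^2)}$. Any returned labelling $\lambda$ is valid, is within budget, and satisfies $\operatorname{val}_\lambda(H)\ge\widehat V-O(\epsilon)$. If a valid labelling $\lambda^*$ within budget has $\mathbb E\max_HG_i\le1$, then the algorithm returns $\widehat V\ge\operatorname{val}_{\lambda^*}(H)-O(\epsilon)$.*

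*Proof.* **Time.** The slot-dependent part of a record has $\ell^{O(NLd^2)}$ possibilities. For fixed $\epsilon$ and $d$ this is $\exp(O((\log\log n)^2))$, so it is at most $f(\epsilon,d)\,n$. The remaining part has $(M\cdot\text{input size})^{O(d^2)}$ possibilities. A composition involves at most four records. The number of outer guesses and the size of the quadrature depend only on $\epsilon$.

**Rounding.** Consider a complete derivation and the exact field of its labelling. Each stored $R_{uv}$ is a product of contractions with at most $n$ roundings, so its error is $O(n(nM)^{-c_1})$.

Given $\zeta_c$, the boundary vectors are independent, with covariances at least $I/M$. Hence the covariance of $(\zeta_{\partial P},\zeta_c)$ has spectrum in $[1/(9M),3]$. The matrices $O$ are therefore $M^{O(1)}$-Lipschitz functions of it, and are computed with error at most $\gamma$.

Without rounding, rule (ii) computes the exact projections, by the Markov property. Rule (iii) computes the exact variance forms, since $\xi_P$ is orthogonal to the vectors of its ancestors. Every stored vector or form results from $O(D)$ nonexpansive steps, each with error $O(\gamma)$. Its error is thus $O(D\gamma)$, which is below $\Delta/10$ for large $n$. Using $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$, the error in $\widetilde\Gamma_a$ is $O(\sqrt{\Lambda_LLD\gamma})\le\epsilon$.

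**Soundness.** Every edge is checked when its later endpoint becomes a pivot, so $\lambda$ is valid. Let $C_a=\operatorname{supp}\nu_a\cup\{r_a\}$. By (iv), $\nu_a$ is a flow with score at least $u_a(T)-\epsilon$. Lemma 2 gives $\operatorname{val}(C_a)\ge u_a(T)-2\epsilon$.

By (ii), the covariance of the representatives is within $3\Delta$ of $\widehat\Sigma$. Since $\Delta\le\eta_a^2/10$, each member of $C_a$ is within $2\eta_a$ of $r_a$. Lemma 4(b) and comparison now give $\operatorname{val}_\lambda(H)\ge\widehat V-O(\epsilon)$.

**Completeness.** For $\lambda^*$, take the partition of Lemma 4(a) and arbitrary representatives. Take $\widehat\Sigma$ within $\Delta$ of their covariance. Let $\pi_a$ be the law of the maximizer in $C_a$. Apply Lemma 1 to the average of all $\pi_a$ and the uniform distribution on $T$.

The resulting hierarchy has depth at most $D$. A piece with $\pi_a(P)\ge e^{-\Lambda_j}$ has depth at most $3\Lambda_j+2\log_2(N+1)+1$, and each depth holds at most $e^{\Lambda_j}$ such pieces. Since $\log N=2^{O(1/\epsilon)}$ and $\Lambda_j\ge\epsilon^{-4}$, there are at most $e^{(1+\epsilon)\Lambda_j}$ in total. Lemma 3 therefore gives $\operatorname{score}(\pi_a)\ge\operatorname{val}(C_a)-11\epsilon$.

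Discard the indices with $\pi_a(i)<n^{-2}$. The natural banding has $\Gamma_i\le2\sqrt{\ln(1/\pi_a(i))}$, so the score falls by at most $\epsilon$. The remaining indices meet only bands at most $L$. Cap the banding at $L$, and give band $L$ to pieces of zero mass.

Obtain $\nu_a$ by multiplying the remaining masses by $(1+\gamma)^{-D-2}$ and rounding down. In (iv), round masses up and scores down. Then $m_a(P)\le\pi_a(P)/(1+\gamma)$, so the mass conditions hold. The tests in (ii) hold by the rounding estimates. Rounding the flow and its score loses a factor $1-O(D\gamma)$ and an additive $O(\epsilon)$.

Since $\operatorname{val}(C_a)\le1/\epsilon+1$, we obtain $u_a(T)\ge\operatorname{val}(C_a)-O(\epsilon)$. This root record has a derivation of the same cost as $\lambda^*$. Lemma 4(b) and comparison complete the proof. ∎

## 4 Observation Selection in Gaussian BNs

We use the following notation. All input numbers are rational, and zero variances are allowed.

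- $X_i$, $i\in H$: hypothesis variables of a Gaussian BN, with prior means $\mu_i$.
- $Y_t$: a test, equal to one network variable plus independent Gaussian noise, with cost $\tau_t\ge0$. A variable may have any number of tests.
- $B$: the budget.
- $G_i^E=\mathbb E[X_i\mid Y_E]-\mu_i$: the revision of a mean after a set $E$ of tests.
- $V(E)=\mathbb E\max_H(\mu_i+G_i^E)$, and $W(E)=\mathbb E\max_HG_i^E$.

**Definition 4.1** (Gaussian selection). *Find a set $E$ with $\sum_{t\in E}\tau_t\le B$ that maximizes $V(E)$. We write $E^*$ for an optimal set. A default is a hypothesis variable of variance zero.*

Always $W(E)\le V(E)-\min_i\mu_i$. If there is a default, then also

$$\|G_i^E\|=\sqrt{2\pi}\;\mathbb E\max(0,G_i^E)\le\sqrt{2\pi}\,W(E).\tag{5}$$

The next theorem limits the guarantees one can hope for.

**Theorem 2** (Hardness of Gaussian selection). *Unless P = NP, the following hold even on trees with a default and nonnegative means.*

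*(a) There is no $(1-\epsilon)$-approximation of $V$ in time polynomial in the input size and $1/\epsilon$.*

*(b) The gain $V(E)-\max_i\mu_i$ has no polynomial time constant-factor approximation.*

*Proof.* (a) We reduce from Independent Set in cubic graphs [8]. Number the edges $1,\dots,m$, and set $h=m^{-3}$ and $\kappa=m^{-10}$. The root $S\sim N(0,1)$ has a free exact test, which we may assume is selected. Each graph vertex $u$ gives a child $S_u=S+\kappa U_u$, with independent $U_u\sim N(0,1)$ and an exact test of cost one. The budget $B$ is the size of the independent set sought.

Let $\varphi$ be the continuous convex function that vanishes on $(-\infty,0]$, has slope $1+eh$ on $[(e-1)h,eh]$ for $1\le e\le m$, and has slope $1+(m+1)h$ afterwards. Let $\varphi_1,\dots,\varphi_{m+1}$ be its nonconstant affine pieces. The hypotheses are the constant $1$, the variable $1+\varphi_{m+1}(S)$, and $1+\varphi_e(S_u)$ for every edge $e$ and $u\in e$.

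Suppose that $S$ is at least $m^{-5}$ from every breakpoint and that all $|U_u|\le m$. Then the top affine piece leads by at least $m^{-8}$, and the perturbations do not change which piece wins. The complementary event contributes $O(\kappa m^{-4}\sqrt{\ln m})=o(\kappa h)$ to the expected perturbation.

Identify $E$ with its set of graph vertices. We have $\mathbb E\max_{u\in e}U_u\mathbf 1[u\in E]=\sqrt{|e\cap E|/(2\pi)}$. For each edge, the slope times the probability of its interval is $(1+O(m^{-2}))h/\sqrt{2\pi}$. Hence, uniformly in $E$,

$$V(E)=1+\mathbb E\varphi(S)+\frac{\kappa h}{2\pi}\Big(3|E|-(2-\sqrt2)\,|\{e:e\subseteq E\}|+o(1)\Big).$$

Since $V=O(1)$, accuracy $\epsilon=m^{-14}$ finds an independent set of size $B$ whenever one exists.

(b) We reduce from Subset Sum, with integers $\tau_t$ and target $B$. Use one hypothesis $X\sim N(0,1)$ and a default of value $rB$. Test $t$ measures $X$ with precision and cost $\tau_t$. Total precision $p>0$ gives gain

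$$\int_{rB}^\infty\Pr\big(X>x\sqrt{1+1/p}\big)\,dx.$$

For $z\ge y\ge0$ we have $\Pr(X>z)\le e^{-(z^2-y^2)/2}\Pr(X>y)$. So the gain for $p\le B-1$ is at most $e^{-r^2/2}$ times the gain for $p=B$. Choose $r$ large. ∎

We now turn to the reduction to labelled fields.

**Normal form.** Both network classes below will be put into the following form. Standard Gaussian vectors $S_v\in\mathbb R^k$ form a Markov field on a tree $T$, with $\operatorname{Cov}(S_u,S_v)=A_{uv}$. Each vertex carries at most one hypothesis $\mu_v+\langle h_v,S_v\rangle$. It has three *ports*, each of which is an edge, a test, or empty. Splitting a vertex into identical copies achieves this. Section 4.2 adds a fourth port holding a free test.

Fix $E$. Through each port $p$, vertex $v$ receives a message

$$Z_p=\Phi_pS_v+\text{independent standard Gaussian noise}\ \in\mathbb R^k.$$

A selected test, assumed to have positive noise variance, is centered, rescaled and padded with pure noise. An unselected test or empty port sends pure noise. We count these artificial noises as data.

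For an edge from $u$ to $v$, sum over the other ports of $u$, write $A=A_{uv}$, and define

$$F=\sum_p\Phi_p^\top\Phi_p,\qquad Z'=F^{-1/2}\sum_p\Phi_p^\top Z_p,\qquad C=I+F^{1/2}(I-AA^\top)F^{1/2},$$
$$Z_{u\to v}=C^{-1/2}Z',\qquad\Phi_{u\to v}=C^{-1/2}F^{1/2}A.\tag{6}$$

Below, $F$ is invertible unless $k=1$ and $F=0$. In that case, let $Z'$ be the first of the other messages. For invertible $F$,

$$\Phi_{u\to v}^\top\Phi_{u\to v}=J(F):=A^\top(F^{-1}+I-AA^\top)^{-1}A.\tag{7}$$

The map $J$ is monotone, and $J(cF)\preceq cJ(F)$ for $c\ge1$. Consequently, if each $F$ is rounded within a factor $e^{\pm\beta}$ in the semidefinite order, every computed $F$ is within a factor $e^{\pm n\beta}$ of its true value.

Stack the messages at $v$ as $Z_v=\Phi_vS_v+\text{noise}$, and put

$$\zeta_v=(I+\Phi_v\Phi_v^\top)^{-1/2}Z_v,\qquad w_v=(I+\Phi_v\Phi_v^\top)^{-1/2}\Phi_vh_v.\tag{8}$$

**Lemma 5** (Posterior means as a field). *The $\zeta_v$ are standard Gaussian vectors forming a Markov field on $T$, and $G_v^E=\langle w_v,\zeta_v\rangle$.*

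*Proof.* Let $\mathcal D_p$ be the span of the data behind port $p$ of $v$, and let $\mathcal R_p=\mathcal D_p\ominus\operatorname{span}Z_p$. We claim that $\mathcal R_p\perp S_v$. By conditional independence given $S_v$, this also makes $\mathcal R_p$ orthogonal to all data not behind $p$.

The claim is trivial at test ports and empty ports. For an edge from $u$, use induction, and let $Z,\Phi$ stack the other ports of $u$. A variable $x^\top Z$ orthogonal to $Z'$ satisfies $x^\top(I+\Phi\Phi^\top)\Phi=0$, and hence $x^\top\Phi=0$. It is therefore orthogonal to $S_u$, and so to $S_v$. Such variables, together with the residual spaces of the other ports of $u$, span $\mathcal R_p$. This proves the claim.

The data space is thus the orthogonal sum of $\operatorname{span}\zeta_v$ and the spaces $\mathcal R_p$. Projecting $S_v$ onto it gives the formula for $G_v^E$. For any vertex $u$ behind $p$, the coordinates of $\zeta_u$ lie in $\operatorname{span}\zeta_v\oplus\mathcal R_p$. So the branches at $v$ are independent given $\zeta_v$. ∎

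Fix a scale $\omega>0$, measure the hypotheses in units of $\omega$, and set $M=n^2/\epsilon^2$. An *encoding* is a system of labels and allowed pairs whose valid labellings correspond one-to-one to the sets $E$, with the same costs. The labels must determine each edge matrix $\operatorname{Cov}(\zeta_u,\zeta_v)$ within $1/M$. They must also determine $w_v$ within $1/M$ whenever the true or the encoded vector has norm at most one.

**Lemma 6** (Transfer). *Suppose there is a default. Given an encoding, one call to Algorithm 1 returns either nothing, or a feasible $E$ and a number $\underline V\le V(E)$. If a feasible $E^\circ$ has $3W(E^\circ)\le\omega$, it returns $\underline V\ge V(E^\circ)-O(\epsilon\omega)$.*

*Proof.* Work in units of $\omega$. Delete the hypotheses whose means are more than $1/\epsilon$ below the largest mean $\mu_j$, and shift the remaining means into $[0,1/\epsilon]$. Deletion never increases $V$.

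For $E^\circ$, the variable $Z=\max_iG_i-G_j$ has mean at most one. By (5) and concentration, its variance is at most four. Deletion therefore loses at most $\mathbb E(Z-1/\epsilon)_+\le\epsilon\,\mathbb EZ^2/4=O(\epsilon)$.

Delete the labels with $|w|>1$. By (5), the labelling of $E^\circ$ survives. Multiply all edge matrices by $1-2/M$. The result is a labelled field whose edge matrices are within $4/M$ of the true ones.

Products of contractions along a path then have error at most $4n/M$. By comparison, every valid labelling represents the true expected maxima, with or without means, within $O(\epsilon)$. Apply Theorem 1, subtract the error bounds from $\widehat V$, and undo the shift and scaling. ∎

### 4.1 OSS in Gaussian trees

**Theorem 3** (Approximation scheme for trees). *For a tree-shaped or forest-shaped Gaussian BN with a default, a deterministic algorithm finds a feasible $E$ with*

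$$V(E)\ge V(E^*)-\epsilon W(E^*)$$

*in time $f(\epsilon)\cdot\mathrm{poly}(\text{input size})$. If the prior means of the hypotheses are nonnegative, then $V(E)\ge(1-\epsilon)V(E^*)$. If they are all equal, $E$ attains a $1-\epsilon$ fraction of the optimal value of information.*

*Proof.* Let $s$ be the input size. If $W(E^*)=0$, the empty set is optimal. Otherwise some hypothesis has nonzero covariance with a selected test, so (5) places $W(E^*)$ between $2^{-\mathrm{poly}(s)}$ and $2^{\mathrm{poly}(s)}$. We try all powers of two $\omega$ in such a range. One of them lies in $[4W(E^*),8W(E^*)]$.

To remove exact tests, add a variance $\kappa$ to the noise of every test. The covariance of $G^E$ is $K\Sigma^+K^\top$, where $\Sigma=\operatorname{Cov}(Y_E)$, $\Sigma^+$ is its pseudoinverse, and the rows of $K=\operatorname{Cov}(X_H,Y_E)$ lie in its range. The nonzero eigenvalues of the rational matrix $\Sigma$ are at least $2^{-\mathrm{poly}(s)}$. So $\kappa=\epsilon^22^{-\mathrm{poly}(s)}$ changes every $V(E)$ and $W(E)$ by at most $\epsilon\omega$.

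Standardize the variables, replacing each constant by an independent standard Gaussian with coefficient zero. Join components by edges with $A=0$. This gives the normal form with $k=1$ and $d=3$. By changing signs, all $A$ and $\Phi_p$ can be made nonnegative.

The label of $v$ lists its selected tests and the value $F$ for each incoming edge. Nonzero values are rounded to powers of $1+\beta$, and zero is kept exactly. Adjacent labels are compatible if they obey the rounded recursion (6) in both directions. Each $E$ then has exactly one valid labelling. Nonzero values of $F$ have logarithms of magnitude $\mathrm{poly}(s,\log(1/\epsilon))$, so the number of labels is polynomial in $s$, $1/\epsilon$ and $1/\beta$.

We must show that relative errors in the $\Phi_p$ cause only small absolute errors in the edge matrices, however large or small the $\Phi_p$ are. Fix an edge $uv$. At $v$, let port 1 lead to $u$, and put

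$$a=\Phi_1,\qquad b=\sqrt{\Phi_2^2+\Phi_3^2},\qquad e=(1,0,0),\qquad e'=(0,\Phi_2,\Phi_3)/b.$$

If $b=0$, take $e'=(0,1,0)$. The variables $\langle e,Z_v\rangle$ and $\langle e',Z_v\rangle$ are positive multiples of $Z_{u\to v}$ and $Z_{v\to u}$. The square root of their covariance matrix is

$$I+\frac{(a,b)^\top(a,b)}{1+\sqrt{1+a^2+b^2}}.$$

Therefore $(\langle e,\zeta_v\rangle,\langle e',\zeta_v\rangle)$ is an orthonormal basis of the plane spanned by these two messages, with the same orientation. In this basis, $Z_{u\to v}$ makes the angle

$$\psi(a,b)=\arctan\frac{ab}{1+a^2+\sqrt{1+a^2+b^2}}$$

with the first axis. The same construction at $u$, with the order of $e$ and $e'$ reversed, gives a second basis of this plane with the same orientation. There the angle is $\psi(b_u,a_u)$.

The two bases thus differ by a rotation through $\psi(a_v,b_v)-\psi(b_u,a_u)$. The third coordinate at each endpoint lies in a residual space of the other endpoint, in the sense of Lemma 5, and contributes nothing. So $\operatorname{Cov}(\zeta_u,\zeta_v)$ is the product of this rotation with the two frames formed by $e$ and $e'$.

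Now multiply the $\Phi_p$ by factors in $[\exp(-t),\exp(t)]$, with $t\le1$. The argument of each arctangent changes by a factor within $\exp(\pm4t)$. The angles and frames therefore change by $O(t)$. Each coordinate of $w_v=h_v\Phi_v/\sqrt{1+|\Phi_v|^2}$ has relative error $O(t)$.

By (7), $t=O(n\beta)$. Taking $\beta$ to be a small constant multiple of $1/(nM)$ gives an encoding. Apply Lemma 6 for each $\omega$, subtract $\epsilon\omega$ for the added noise, and return the set with the largest lower bound (or the empty set if none is returned). Its loss is $O(\epsilon W(E^*))$. Rescale $\epsilon$. The last two claims follow from $W\le V-\min_i\mu_i$. ∎

### 4.2 OSS in networks of bounded treewidth

The *signal-to-noise ratio* of a test is the prior variance of the measured variable divided by the noise variance. Let $\sigma$ be the largest prior standard deviation of a hypothesis.

**Theorem 4** (Approximation scheme for bounded treewidth). *Suppose that the moral graph has treewidth $t\ge1$, and that all tests have positive noise variance and signal-to-noise ratio at most $\theta$, where $\theta\ge1$. For $\epsilon,\delta\in(0,1)$, a deterministic algorithm finds a feasible $E$ with*

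$$V(E)\ge V(E^*)-\epsilon W(E^*)-\delta\sigma$$

*in time $f(\epsilon,t)\,(\theta\cdot\text{input size}/\delta)^{O(t^2)}$. No default, and no bound on the condition number of the prior, is required.*

*Proof.* Assume $\sigma>0$. Compute a tree decomposition [1], and add one fixed hypothesis $X_0$ to every bag. Replace each hypothesis $X_i$ by $X_i-X_0$. This creates a default, preserves $W$, and shifts $V$ by a constant.

Orthonormalize each centered bag by exact elimination and rescaling, padding with independent noise if necessary. This gives the normal form with $k=t+2$. Try the powers of two $\omega$ between $\delta\sigma$ and $O(\sigma\sqrt{\ln(2n)})$. One of them is at least $4W(E^*)+\delta\sigma$ and at most twice that.

Give every vertex a fourth port, which reports $\sqrt\kappa\,S_v$ plus standard noise for free, where $\kappa=(\epsilon\delta)^2/(kn^2)$. Given the real tests, these reports have covariance at least $I$. Their conditional covariance vector with any hypothesis has squared length at most $4nk\kappa\sigma^2$. So they change each covariance entry of $G^E$ by at most this amount. By comparison, $V(E)$ and $W(E)$ change by $O(\epsilon\omega)$.

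Every $F$ now satisfies $\kappa I\preceq F\preceq O(nk\theta)I$. The upper bound holds because $\operatorname{tr}J(F)\le\operatorname{tr}F$. Use labels as in Theorem 3, but round the entries of $F$ to multiples of $\kappa\beta/(2k)$. This is a rounding within a factor $e^{\pm\beta}$, so all computed matrices are correct within $e^{\pm n\beta}$.

By (6) and (8), $w_v$ and $\operatorname{Cov}(\zeta_u,\zeta_v)$ are obtained from the data at $u$ and $v$ by a bounded number of sums, products, square roots and inverse square roots. All matrix norms, and the inverse eigenvalues under the roots, are polynomial in $n,k,\theta,1/\epsilon,1/\delta$. Also $|h_v|/\omega\le2/\delta$. These formulas therefore have polynomial Lipschitz constants.

An inverse-polynomial $\beta$ thus gives an encoding with $d=4k$ and $(nk\theta/(\epsilon\delta))^{O(k^2)}$ labels. Apply Lemma 6 for each $\omega$, subtract the error due to the free reports, and return the set with the largest lower bound. The loss is $O(\epsilon W(E^*)+\epsilon\delta\sigma)$. Rescale $\epsilon$. ∎

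## 5 Summary

The expected maximum of a Gaussian Markov field on a tree can be certified, to any fixed accuracy, by a constant number of representatives and flows. The certificate needs only $O(\log\log n)$ variance bands, which keeps local compilation polynomial. This gives an efficient approximation scheme for choosing a maximum expectation variable in a Gaussian tree with a default and nonnegative means. For bounded treewidth and polynomially bounded signal-to-noise ratios, it gives a scheme with a small additive loss.

The dependence on $1/\epsilon$ in our construction is triply exponential, so the algorithm is not a practical one. Theorem 2 excludes a polynomial dependence unless P = NP, but leaves much room for improvement. Selecting measurements in several adaptive batches is not addressed here.
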